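# Two-Color Data Spectroscopy: An Entropy Power Inequality for Convolution Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian kernel operator of a normal distribution has a geometric spectrum, from which Shi, Belkin and Yu recover the variance. We ask the converse question: can the eigenvalues certify that a distribution is normal? At one bandwidth they cannot. At any two bandwidths they identify a spherical Gaussian, up to translation, among all probability measures on $\mathbb R^d$. Only the entropies of the two spectra are needed.

The reason is a sharp inequality. Let $V_\omega(X)$ be the variance of the spherical Gaussian whose spectrum at bandwidth $\omega$ has the same entropy as the spectrum of $X$. For arbitrary independent $X$ and $Y$ we prove that $V_\omega(X+Y)\ge V_{\omega_1}(X)+V_{\omega_2}(Y)$ when $\omega^2=\omega_1^2+\omega_2^2$. The Shannon–Stam inequality is the limit of vanishing bandwidth. For the quantum states represented by kernel operators, our result strictly strengthens the recently proved entropy photon-number inequality.

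## 1. Introduction

Spectral methods study a distribution through the eigenvalues and eigenvectors of a kernel matrix. For a distribution $p$ on $\mathbb R^d$ and the kernel $K_\omega(x,y)=e^{-\|x-y\|^2/2\omega^2}$, the population version of this matrix is the operator

$$\mathcal G_p^\omega f(y)=\int K_\omega(x,y)f(x)\,p(dx)$$

on $L^2(p)$. Its eigenvalues $\lambda_0\ge\lambda_1\ge\cdots$ are nonnegative and sum to one.

Shi, Belkin and Yu [17] compare the kernel to light and the distribution to a substance. Their estimators rest on the fact that $N(\mu,\sigma^2)$ has eigenvalues $(1-r)r^j$, where

$$\sigma^2=\frac{\omega^2r}{(1-r)^2}.\tag{1}$$

Thus light of every color $\omega$ reports the same variance when the substance is Gaussian. What does it report for other substances? If two colors agree, must the substance be Gaussian?

We answer both questions by fitting $r$ to the entropy of the spectrum,

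$$S_\omega(p)=-\sum_n\lambda_n\log\lambda_n\in[0,\infty].$$

Define the *spectroscopic variance* $V_\omega(p)$ to be the number $v\in[0,\infty]$ with $S_\omega(N(0,vI))=S_\omega(p)$. We write $S_\omega(X)$ and $V_\omega(X)$ when $X\sim p$. Our main result (Theorem 1) is that all independent random vectors satisfy

$$V_{\sqrt{\omega_1^2+\omega_2^2}}(X+Y)\ \ge\ V_{\omega_1}(X)+V_{\omega_2}(Y).\tag{2}$$

Taking $Y=0$ shows that $V_\omega$ is nondecreasing in $\omega$. It takes the same finite value twice only for a spherical Gaussian. Under a second moment assumption it runs from Shannon's entropy power at $\omega=0$ to the ordinary variance per coordinate at $\omega=\infty$ (Theorem 2). The second bandwidth is necessary: at any single bandwidth, some discrete distribution has exactly the Gaussian spectrum (Theorem 3).

The entropy $S_\omega$ is familiar as a matrix-based entropy [16] and as the logarithm of the Vendi score [8]. Bach [1] related it to differential entropy at small bandwidths. Uniqueness results for kernel spectra typically use all scales and generic configurations. For example, O'Hara [14] treats finite metric spaces. Boutin, King and Walther [6] recover generic Gaussian mixtures with identity covariances from the law of the distance between two samples, which is equivalent to knowing $\sum_n\lambda_n^2$ for every $\omega$. Our contrast between one spectrum and two recalls the isospectral class of the harmonic oscillator [13] and Borg's two-spectra theorem [5].

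The closest earlier work is in quantum optics. The operator $\mathcal G_p^\omega$ has the nonzero spectrum of a mixture of coherent states with real amplitudes $X/\omega$. In these terms, (2) concerns a beam splitter with transmissivities $\eta_j=\omega_j^2/(\omega_1^2+\omega_2^2)$. König and Smith [11] introduced quantum entropy power inequalities for this operation. The stronger *entropy photon-number inequality* states that

$$\nu\ge\bar\nu:=\eta_1\nu_1+\eta_2\nu_2,$$

where $\nu_1,\nu_2,\nu$ are the fitted values of $r/(1-r)$ for the two inputs and the output. It was conjectured in [9], proved for one mode and a vacuum input in [7], and proved for all finite-energy inputs in the recent preprint [15]. In this notation, (2) reads

$$\nu(\nu+1)\ \ge\ \bar\nu(\bar\nu+1)+\eta_1\eta_2(\nu_1-\nu_2)^2.$$

We treat a smaller class of states than [15], and on that class we gain the last term. For $Y=0$ and large $\nu_1$, the bound improves from $\eta_1\nu_1$ to about $\sqrt{\eta_1}\,\nu_1$. Our question requires this gain. When $Y=0$, a nondegenerate normal distribution does not attain equality in the photon-number inequality, so that inequality cannot single it out. Our proof does not use [7, 11, 15].

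We follow Stam's scheme [18] of integrating an inequality for Fisher information along a diffusion, which was adapted to von Neumann entropy in [11]. Three observations make the scheme sharp here.

**Observation 1. (One distribution)** The entropy production along the Ornstein–Uhlenbeck flow is an average of informations $I_\theta$, $0\le\theta\le\frac12$. Each $I_\theta$ measures how far formula (1), applied to all pairs of eigenvalues, is from a target variance.

**Observation 2. (Sums)** These informations satisfy a Stam inequality in which the two summands and their sum carry *three different* values of $\theta$.

**Observation 3. (Matching the averages)** The law of $\theta$ in Observation 1 depends on the ratio of the variance to the squared bandwidth. Its quantiles are strictly concave in this ratio, which gives both the inequality and the rigidity.

Section 2 collects facts about the Gaussian spectrum and the feature space. Section 3 treats one arbitrary distribution, and Section 4 treats sums and proves the main results. Section 5 contains the counterexample and an estimator. Section 6 concludes.

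## 2. Setting Up the Framework: The Gaussian Spectrum

We call $N(\mu,vI)$ a *spherical Gaussian*, allowing $v=0$. The starting point is the following.

**Proposition 1** ([17], after [21]). *For $p=N(\mu,\sigma^2)$ with $\sigma>0$, the eigenvalues of $\mathcal G_p^\omega$ are $(1-r)r^j$, $j\ge0$, where $r\in(0,1)$ solves (1).*

Put $\tau=\sigma^2/\omega^2$ and $\nu=r/(1-r)$, so that $\tau=\nu(\nu+1)$. Throughout, $c_\theta=\theta(1-\theta)$. Since $\tau+c_\theta=(\nu+\theta)(\nu+1-\theta)$, the entropy of the Gaussian spectrum is

$$g(\tau)=(\nu+1)\log(\nu+1)-\nu\log\nu=\int_0^{1/2}\log\Big(1+\frac{\tau}{c_\theta}\Big)d\theta .$$

This is an increasing, strictly concave bijection of $[0,\infty)$, with

$$g'(\tau)=\int_0^{1/2}\frac{d\theta}{\tau+c_\theta}=\frac{1-r}{1+r}\log\frac1r.\tag{3}$$

The spectrum is invariant under rigid motions, and the operator of a product measure is a tensor product. Hence, if $\Sigma$ has eigenvalues $\sigma_i^2$,

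$$S_\omega(N(\mu,\Sigma))=\sum_{i=1}^d g(\sigma_i^2/\omega^2),\qquad V_\omega(p)=\omega^2g^{-1}\big(S_\omega(p)/d\big),\tag{4}$$

with $g^{-1}(\infty)=\infty$.

We next prove Observation 3. For $0<b<1$ and $\tau=1/(4\sinh^2a)$ with $a>0$, define

$$\vartheta_b(\tau)=\frac12\Big(1-\frac{\tanh ba}{\tanh a}\Big)\in\big(0,\tfrac12\big),$$

and set $\vartheta_b(0)=0$.

**Lemma 1.** *Each $\vartheta_b$ is continuous and strictly concave on $[0,\infty)$. For $\tau>0$ and measurable $f\ge0$,*

$$\int_0^{1/2}\frac{f(\theta)}{\tau+c_\theta}\,d\theta=g'(\tau)\int_0^1f(\vartheta_b(\tau))\,db.\tag{5}$$

*Proof.* We have $4(\tau+c_\theta)=\coth^2a-(1-2\theta)^2$. The substitution $\theta=\vartheta_b(\tau)$ therefore turns the measure $d\theta/(\tau+c_\theta)$ into $2a\tanh a\,db$. Taking $f=1$ identifies the constant as $g'(\tau)$.

Continuity is clear, and differentiation gives

$$\frac{d\vartheta_b}{d\tau}=\tanh a\cdot\tanh ba\cdot\Big(\frac{b\sinh 2a}{\sinh 2ba}-1\Big).$$

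The fraction tends to $1$ as $a\to0$. Its logarithmic derivative is $2\coth 2a-2b\coth 2ba$, which is positive because $t\coth t$ is increasing. So all three factors are positive and strictly increasing in $a$. Since $a$ decreases with $\tau$, strict concavity follows. ∎

### 2.1. The feature space

Let $\mathcal H_\omega$ be the real reproducing kernel Hilbert space of $K_\omega$, and let $k_x=K_\omega(x,\cdot)$. The map $x\mapsto k_x$ is smooth with bounded derivatives of each order. Moreover $\|k_x\|=1$ and $\|\partial_{x_i}k_x\|=1/\omega$. Thus convergence in $\mathcal H_\omega$ implies uniform convergence of functions and their gradients.

The functions $e_\alpha(x)=k_0(x)x^\alpha/(\omega^{|\alpha|}\sqrt{\alpha!})$, indexed by multi-indices $\alpha$, form an orthonormal basis [19]. Translating this basis gives, for every $x$ and every $f\in\mathcal H_\omega$,

$$\|f\|^2=\sum_\alpha\frac{\omega^{2|\alpha|}}{\alpha!}\big(\partial^\alpha(f/k_x)(x)\big)^2.\tag{6}$$

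For $X\sim p$, the operator $\rho=E[k_X\otimes k_X]$ on $\mathcal H_\omega$ has the same nonzero eigenvalues as $\mathcal G_p^\omega$. It satisfies $\langle f_1,\rho f_2\rangle=E[f_1(X)f_2(X)]$. In particular, $S_\omega(X)=0$ only when $\rho$ has rank one, that is, when $X$ is constant.

Put $\varphi(\lambda)=-\lambda\log\lambda$, and for $\epsilon>0$ define

$$\varphi_\epsilon(\lambda)=\varphi(\lambda+\epsilon)-\varphi(\epsilon),\qquad S_\omega^\epsilon=\operatorname{tr}\varphi_\epsilon(\rho).$$

**Lemma 2.** *Under weak convergence of distributions, $\rho$ is continuous in trace norm and $S_\omega$ is lower semicontinuous. On each set $\{E\|X\|^2\le M\}$, the entropy $S_\omega$ is finite and continuous, and $S_\omega^\epsilon\to S_\omega$ uniformly as $\epsilon\to0$.*

*Proof.* The map $x\mapsto k_x\otimes k_x$ is bounded and continuous in trace norm, so Skorokhod's representation gives continuity of $\rho$. The eigenvalue sequences then converge in $\ell^1$. Hence $S_\omega^\epsilon$ is continuous, and $S_\omega$ is lower semicontinuous by Fatou's lemma.

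Let $\delta=1/(d+2)$. From $\log(1+t)\le t^\beta/\beta$ for $0<\beta\le1$ we get

$$0\le\varphi(\lambda)-\varphi_\epsilon(\lambda)=\lambda\log(1+\epsilon/\lambda)+\epsilon\log(1+\lambda/\epsilon)\le C_d\,\epsilon^\delta\lambda^{1-\delta}.$$

The numbers $\rho_\alpha=\langle e_\alpha,\rho e_\alpha\rangle$ are mixed Poisson probabilities with $\sum_\alpha|\alpha|\rho_\alpha=E\|X\|^2/\omega^2$. By the inequalities of Jensen and Hölder,

$$\operatorname{tr}\rho^{1-\delta}\le\sum_\alpha\rho_\alpha^{1-\delta}\le(1+M/\omega^2)^{1-\delta}\Big(\sum_\alpha(1+|\alpha|)^{-d-1}\Big)^\delta<\infty.$$

This proves the remaining claims. ∎

## 3. Setting Up the Framework: An Arbitrary Distribution

In this section $E\|X\|^2<\infty$. We measure the failure of Stein's identity for $N(0,vI)$, using operators as test objects.

**Definition 1.** For a bounded operator $Z$ on $\mathcal H_\omega$, put $\zeta(x)=\langle k_x,Zk_x\rangle$. For $v\ge0$ and $0\le\theta\le\frac12$, let

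$$\ell_i(Z)=E\big[X_i\zeta(X)-v\,\partial_i\zeta(X)\big],\qquad Q_\theta(Z)=E\big[\theta\|Zk_X\|^2+(1-\theta)\|Z^*k_X\|^2\big],$$

$$I_\theta(X;v,\omega)=\sum_{i=1}^d\sup_Z\big(2\ell_i(Z)-Q_\theta(Z)\big)\in[0,\infty].$$

The forms dual to $Q_\theta$ are the standard building blocks of monotone quantum Fisher metrics [12]. Rescaling gives

$$S_\omega(X)=S_1(X/\omega),\qquad I_\theta(X;v,\omega)=\omega^2I_\theta(X/\omega;v/\omega^2,1),$$

so we compute with $\omega=1$.

Suppose for now that $X$ has a positive density $p$. Then $\rho$ is injective, and $\mathcal H_1$ has an orthonormal eigenbasis $\psi_0,\psi_1,\ldots$ with all $\lambda_n>0$. The functions $\psi_n/\sqrt{\lambda_n}$ are orthonormal in $L^2(p)$. They are also complete: a function $f$ orthogonal to all of them satisfies $k_0*(fp)=0$, and so vanishes. Since the kernel is strictly positive, Jentzsch's theorem shows that $\lambda_0$ is simple and that we may take $\psi_0>0$. Put

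$$A^i_{mn}=E[X_i\psi_m(X)\psi_n(X)],\qquad \gamma_{mn}=\frac{(\lambda_m-\lambda_n)^2}{\lambda_m\lambda_n},\qquad w_{mn}=\frac{\lambda_m+\lambda_n}{2\lambda_m\lambda_n}\sum_i(A^i_{mn})^2.$$

Note that $1/\gamma_{mn}$ is formula (1) evaluated at $r=\lambda_m/\lambda_n$.

**Proposition 2.** *If $X$ has a positive density, then*

$$\sum_{m,n}w_{mn}=E\|X\|^2,\qquad\sum_{m,n}w_{mn}\gamma_{mn}=d,\tag{7}$$

$$I_\theta(X;v,1)=\sum_{m,n}w_{mn}\frac{(1-v\gamma_{mn})^2}{1+c_\theta\gamma_{mn}}.\tag{8}$$

*In particular, $I_\theta$ is finite for $\theta>0$.*

*Proof.* Differentiating $\lambda_n\psi_n=E[\psi_n(X)k_X]$ shows that $\partial_i\psi_n\in\mathcal H_1$. Let $D^i_{mn}=\langle\psi_m,\partial_i\psi_n\rangle$. With $X'$ an independent copy of $X$,

$$\lambda_m\lambda_nD^i_{mn}=E\big[\psi_m(X)\psi_n(X')(X_i'-X_i)K_1(X,X')\big]=(\lambda_m-\lambda_n)A^i_{mn}.\tag{9}$$

We have $\sum_n\psi_n(x)^2=\|k_x\|^2=1$ and $\sum_n(\partial_i\psi_n(x))^2=\|\partial_{x_i}k_x\|^2=1$. Parseval's identity therefore gives

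$$\sum_{m,n}\frac{(A^i_{mn})^2}{\lambda_m}=\sum_nE[X_i^2\psi_n(X)^2]=EX_i^2,\qquad\sum_{m,n}\lambda_m(D^i_{mn})^2=\sum_nE[(\partial_i\psi_n(X))^2]=1.$$

Symmetrizing in $m,n$ and summing over $i$ yields (7).

Next, $\ell_i(Z)=\operatorname{tr}(B^iZ)$, where $B^i$ is the self-adjoint trace class operator obtained by averaging $(x_i-v\partial_{x_i})(k_x\otimes k_x)$ over $p$. Since $E[(\psi_m\partial_i\psi_n)(X)]=\lambda_mD^i_{mn}$, equation (9) shows that its entries are

$$B^i_{mn}=A^i_{mn}-v(\lambda_m-\lambda_n)D^i_{mn}=(1-v\gamma_{mn})A^i_{mn}.\tag{10}$$

Also $Q_\theta(Z)=\sum_{m,n}Z_{mn}^2(\theta\lambda_n+(1-\theta)\lambda_m)$. Both $\ell_i(Z)$ and $Q_\theta(Z)$ are limits of their values at finite compressions of $Z$. We may therefore maximize entry by entry, obtaining

$$I_\theta=\sum_{i,m,n}\frac{(B^i_{mn})^2}{\theta\lambda_n+(1-\theta)\lambda_m}.$$

The denominators for $(m,n)$ and $(n,m)$ have sum $\lambda_m+\lambda_n$ and product $\lambda_m\lambda_n(1+c_\theta\gamma_{mn})$. Symmetrizing gives (8). Finiteness follows from (7). ∎

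Thus $I_\theta$ is nonincreasing on $[0,\frac12]$. The size of its decrease controls how far the top eigenfunction is from a Gaussian. For $0<r<1$, define the translation invariant quantity

$$R(X,r)=\Big(1-\frac{\lambda_1}{\lambda_0}\Big)^2\min_{\mu\in\mathbb R^d}E\big\|\nabla\psi_0(X)+(1-r)(X-\mu)\psi_0(X)\big\|^2.$$

**Lemma 3.** *If $X$ has a positive density, $v=r/(1-r)^2$ and $0<\theta'\le\theta\le\frac12$, then*

$$I_{\theta'}(X;v,1)-I_\theta(X;v,1)\ge(c_\theta-c_{\theta'})\,R(X,r).$$

*Proof.* By (8) and $c_{\theta'}\le c_\theta\le\frac14$, the left side is at least

$$(c_\theta-c_{\theta'})\sum_{m,n}w_{mn}\gamma_{mn}\Big(\frac{1-v\gamma_{mn}}{1+\gamma_{mn}/4}\Big)^2.$$

Keep only the pairs $(m,0)$ and $(0,m)$ with $m\ge1$. Writing $q_m=\lambda_m/\lambda_0$, we have

$$2w_{m0}\ge\sum_i\frac{(A^i_{m0})^2}{\lambda_m},\qquad\gamma_{m0}\ge(1-q_1)^2,$$

$$\frac{|1-v\gamma_{m0}|}{1+\gamma_{m0}/4}=\frac{4|q_m-r|(1-q_mr)}{(1+q_m)^2(1-r)^2}\ge|q_m-r|.$$

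So the sum is at least $(1-q_1)^2\sum_i\sum_{m\ge1}(q_m-r)^2(A^i_{m0})^2/\lambda_m$.

By (9), the coefficient of $\partial_i\psi_0+(1-r)(x_i-\mu_i)\psi_0$ along $\psi_m/\sqrt{\lambda_m}$ in $L^2(p)$ is $(q_m-r)A^i_{m0}/\sqrt{\lambda_m}$ for $m\ge1$. A suitable $\mu_i$ makes the coefficient for $m=0$ vanish. Parseval's identity finishes the proof. ∎

We now drop the assumption of a density. Given $v\ge0$ and an independent $\xi\sim N(0,I)$, define the flow

$$X_s=e^{-s}X+\sqrt{v(1-e^{-2s})}\,\xi.\tag{11}$$

For $v,s>0$, the vector $X_s$ has a positive density. The function $(s,\theta)\mapsto I_\theta(X_s;v,\omega)$ is a sum of suprema of continuous functions, so it is measurable. The following identity is Observation 1.

**Proposition 3.** *For $v>0$ and $\tau=v/\omega^2$,*

$$\frac{\omega^2}{g'(\tau)}\big(S_\omega(X)-d\,g(\tau)\big)=E\|X\|^2-dv-2\int_0^\infty\!\!\int_0^1I_{\vartheta_b(\tau)}(X_s;v,\omega)\,db\,ds.\tag{12}$$

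*Proof.* Take $\omega=1$. The operator $\rho_s$ of $X_s$ is continuous in trace norm for $s\ge0$ and continuously differentiable for $s>0$. By Gaussian integration by parts, its derivative $\dot\rho_s$ is the average of $(v\Delta_x-x\cdot\nabla_x)(k_x\otimes k_x)$ over the law of $X_s$. This derivative is bounded in trace norm.

Fix $s>0$ and use the notation of Proposition 2 for $X_s$. Since $(v\Delta-x\cdot\nabla)\psi_n^2=-2\sum_i(x_i-v\partial_i)(\psi_n\partial_i\psi_n)$, equations (9) and (10) give

$$\langle\psi_n,\dot\rho_s\psi_n\rangle=-2\sum_i\langle B^i\psi_n,\partial_i\psi_n\rangle=4\sum_mw_{mn}(v\gamma_{mn}-1)\frac{\lambda_m-\lambda_n}{\lambda_m+\lambda_n}.$$

The function $\varphi_\epsilon$ is analytic near $[0,1]$ and vanishes at $0$, so $\frac{d}{ds}S_1^\epsilon(X_s)=\operatorname{tr}(\varphi_\epsilon'(\rho_s)\dot\rho_s)$. The resulting double sum converges absolutely by (7). Symmetrizing it gives

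$$\frac d{ds}S_1^\epsilon(X_s)=2\sum_{m,n}w_{mn}(v\gamma_{mn}-1)\left[\frac{\lambda_m-\lambda_n}{\lambda_m+\lambda_n}\log\frac{\lambda_m+\epsilon}{\lambda_n+\epsilon}\right].$$

The bracket is nonnegative. By (3), as $\epsilon\downarrow0$ it increases to $F(\gamma_{mn})$, where

$$F(\gamma)=\int_0^{1/2}\frac{\gamma\,d\theta}{1+c_\theta\gamma}\le\frac\gamma2.$$

By (7), the negative terms contribute at least $-d$ in total, both before and after the limit. The derivative therefore converges to

$$J(s)=2\sum_{m,n}w_{mn}(v\gamma_{mn}-1)F(\gamma_{mn})$$

and lies between $-d$ and $J(s)+d$. Fatou's lemma and Lemma 2 show that $J$ is integrable on $[0,T]$. Dominated convergence then gives $S_1(X_T)-S_1(X)=\int_0^TJ(s)\,ds$.

Next, (3) implies

$$F(\gamma)=g'(v)+\int_0^{1/2}\frac{v\gamma-1}{1+c_\theta\gamma}\,\frac{d\theta}{v+c_\theta}.$$

Substituting this and using (5), (7) and (8), we obtain

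$$J(s)=2g'(v)\Big(dv-E\|X_s\|^2+\int_0^1I_{\vartheta_b(v)}(X_s;v,1)\,db\Big).$$

Finally, $dv-E\|X_s\|^2=e^{-2s}(dv-E\|X\|^2)$, and $S_1(X_T)\to d\,g(v)$ by Lemma 2. Letting $T\to\infty$ proves (12). ∎

## 4. Spectroscopic Variance of a Sum

Fix $\omega_1,\omega_2>0$, and put $\omega^2=\omega_1^2+\omega_2^2$ and $\eta_j=\omega_j^2/\omega^2$. We begin with Observation 2. Its proof combines the projection argument for classical Fisher information (see [3]) with Berezin's symbols of operators [4].

**Lemma 4.** *Let $X,Y$ be independent and centered, with finite second moments. For $v_1,v_2\ge0$ and $\theta_1,\theta_2\in[0,\frac12]$,*

$$I_{\eta_1\theta_1+\eta_2\theta_2}(X+Y;v_1+v_2,\omega)\le I_{\theta_1}(X;v_1,\omega_1)+I_{\theta_2}(Y;v_2,\omega_2).$$

*Proof.* Put $W=X+Y$ and $\theta=\eta_1\theta_1+\eta_2\theta_2$. Superscripts on $\ell_i$ and $Q$ will indicate the random vector, taken with its own variance parameter and bandwidth.

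For a bounded operator $Z$ on $\mathcal H_\omega$, define its symbol

$$z(x,x')=\frac{\langle k_x,Zk_{x'}\rangle}{K_\omega(x,x')}.$$

Each derivative of $z$ is bounded on $\{\|x-x'\|\le1\}$. Let $\zeta_\alpha$ and $\zeta^*_\alpha$ be the restrictions of $\partial_x^\alpha z$ and $\partial_{x'}^\alpha z$ to the diagonal. Applying (6) to $Zk_x$ and $Z^*k_x$ gives

$$Q^W_\theta(Z)=E\zeta(W)^2+\sum_{\alpha\ne0}\frac{\omega^{2|\alpha|}}{\alpha!}E\big[\theta\,\zeta_\alpha(W)^2+(1-\theta)\,\zeta^*_\alpha(W)^2\big].\tag{13}$$

Subtracting $E\zeta(W)$ times the identity from $Z$ does not increase (13). It also leaves $\ell_i^W$ unchanged, because $EW=0$. So assume $E\zeta(W)=0$.

Define $\omega'$ by $\omega_1^{-2}=\omega^{-2}+\omega'^{-2}$, so that $K_{\omega_1}=K_\omega K_{\omega'}$. For each $y$, the map

$$U_y:\ k_x^{\omega_1}\longmapsto k^\omega_{x+y}\otimes k_x^{\omega'}$$

preserves inner products, and so extends to an isometry $\mathcal H_{\omega_1}\to\mathcal H_\omega\otimes\mathcal H_{\omega'}$. The weak integral $Z_1=E[U_Y^*(Z\otimes\mathrm{Id})U_Y]$ is a bounded operator on $\mathcal H_{\omega_1}$ with symbol $Ez(x+Y,x'+Y)$. Likewise there is a bounded $Z_2$ on $\mathcal H_{\omega_2}$ with symbol $Ez(X+y,X+y')$. By independence,

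$$\ell_i^W(Z)=\ell_i^X(Z_1)+\ell_i^Y(Z_2).$$

Now expand $Q^X_{\theta_1}(Z_1)$ and $Q^Y_{\theta_2}(Z_2)$ as in (13). The random variables that appear are the conditional expectations of those in (13), given $X$ and given $Y$ respectively.

For $\alpha=0$, they are the projections of $\zeta(W)$ onto the centered functions of $X$ and of $Y$. These subspaces are orthogonal, so the two second moments sum to at most $E\zeta(W)^2$.

For $j=|\alpha|\ge1$, we apply Jensen's inequality to each conditional expectation and use

$$\theta_1\omega_1^{2j}+\theta_2\omega_2^{2j}\le\theta\,\omega^{2j},\qquad(1-\theta_1)\omega_1^{2j}+(1-\theta_2)\omega_2^{2j}\le(1-\theta)\,\omega^{2j}.$$

Together these give $Q^X_{\theta_1}(Z_1)+Q^Y_{\theta_2}(Z_2)\le Q^W_\theta(Z)$. Hence

$$2\ell_i^W(Z)-Q_\theta^W(Z)\le\big(2\ell_i^X(Z_1)-Q^X_{\theta_1}(Z_1)\big)+\big(2\ell_i^Y(Z_2)-Q^Y_{\theta_2}(Z_2)\big).$$

Take suprema and sum over $i$. ∎

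**Theorem 1.** *Any two independent random vectors in $\mathbb R^d$ satisfy*

$$V_\omega(X+Y)\ge V_{\omega_1}(X)+V_{\omega_2}(Y),\qquad\omega^2=\omega_1^2+\omega_2^2.$$

*Equality holds when $X$ and $Y$ are spherical Gaussians. If the right side is finite and $V_{\omega_1}(X)/\omega_1^2\ne V_{\omega_2}(Y)/\omega_2^2$, there is no other case of equality.*

*Proof.* Rescale so that $\omega=1$. Put $W=X+Y$, $v_1=V_{\omega_1}(X)$, $v_2=V_{\omega_2}(Y)$ and $\tau_j=v_j/\omega_j^2$. Then

$$v:=v_1+v_2=\eta_1\tau_1+\eta_2\tau_2.$$

Equality for spherical Gaussians is immediate, and we may assume $v>0$.

**Step 1. Finite second moments.** In this case $v<\infty$ by Lemma 2. Center $X$ and $Y$, and run the flow (11) on them independently with parameters $v_1$ and $v_2$. Then $W_s=X_s+Y_s$ is the flow of $W$ with parameter $v$.

By the choice of $v_1$, the left side of (12) vanishes for $X$, so

$$E\|X\|^2-dv_1=2\int_0^\infty\!\!\int_0^1I_{\vartheta_b(\tau_1)}(X_s;v_1,\omega_1)\,db\,ds.$$

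This also holds when $v_1=0$, since then $X=0$ and both sides vanish. The same identity holds for $Y$. Put

$$\theta'_b=\eta_1\vartheta_b(\tau_1)+\eta_2\vartheta_b(\tau_2),\qquad\theta_b=\vartheta_b(v).$$

Lemma 1 gives $0<\theta_b'\le\theta_b$. Add the identities for $X$ and $Y$, apply Lemma 4, and substitute the result into (12) for $W$. This yields

$$\frac{S_1(W)-d\,g(v)}{g'(v)}\ge2\int_0^\infty\!\!\int_0^1\big[I_{\theta_b'}(W_s;v,1)-I_{\theta_b}(W_s;v,1)\big]\,db\,ds.$$

Let $r\in(0,1)$ solve $v=r/(1-r)^2$, and let $\kappa=\int_0^1(c_{\theta_b}-c_{\theta_b'})\,db\ge0$. By Lemma 3,

$$\frac{S_1(W)-d\,g(v)}{g'(v)}\ \ge\ 2\kappa\inf_{1\le s\le2}R(W_s,r)\ \ge\ 0.\tag{14}$$

Thus $V_1(W)\ge v$. By translation invariance, (14) also holds without centering.

**Step 2. Arbitrary distributions.** For large $l$, let $X^l$ and $Y^l$ be independent, with the laws of $X$ and $Y$ conditioned on the ball of radius $l$. Put $W^l=X^l+Y^l$.

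The law of $X$ is a mixture in which the law of $X^l$ has weight $t_l\to1$. Von Neumann entropy is concave and nonnegative [20], so $S_{\omega_1}(X)\ge t_lS_{\omega_1}(X^l)$. Together with lower semicontinuity, this gives $S_{\omega_1}(X^l)\to S_{\omega_1}(X)$ in $[0,\infty]$. The same reasoning applies to $Y^l$ and $W^l$. The inequality therefore passes to the limit.

**Step 3. Equality.** Suppose that $S_1(W)=d\,g(v)<\infty$ and $\tau_1\ne\tau_2$. Apply (14) to the truncations, writing $\kappa_l$ and $r_l$ for their parameters. The left side tends to zero and $r_l\to r\in(0,1)$. By Lemma 1 and dominated convergence $\kappa_l\to\kappa$, and strict concavity gives $\kappa>0$. Hence there are $s_l\in[1,2]$ such that $U^l=W^l_{s_l}$ satisfies $R(U^l,r_l)\to0$.

Pass to a subsequence with $s_l\to s$. Then $U^l$ converges in law to $U=W_s$, which has a positive density $p_U$. By Lemma 2, the corresponding operators converge in norm. The top eigenvalue for $U$ is simple. Therefore the factors $(1-\lambda_1/\lambda_0)^2$ have a positive limit, and the positive top eigenfunctions $\psi_0^l$ converge to $\psi_0>0$ in $\mathcal H_1$. It follows that, for some vectors $\mu_l$,

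$$E\big\|\nabla\psi^l_0(U^l)+(1-r_l)(U^l-\mu_l)\psi_0^l(U^l)\big\|^2\to0.$$

By Skorokhod's representation we may assume $U^l\to U$ almost surely. Along a further subsequence, the integrand also tends to zero almost surely. Then

$$\mu_l\to U+\frac{\nabla\log\psi_0(U)}{1-r}\quad\text{almost surely}.$$

The $\mu_l$ are deterministic, so the limit is a constant $\mu$. Since $U$ has full support, $\psi_0(x)$ is proportional to $e^{-(1-r)\|x-\mu\|^2/2}$.

Taking Fourier transforms in the eigenvalue equation $k_0*(\psi_0p_U)=\lambda_0\psi_0$ shows that $\psi_0p_U$ is proportional to the density of $N(\mu,\frac r{1-r}I)$. Dividing by $\psi_0$ gives $U\sim N(\mu,vI)$. Comparing characteristic functions in (11) then gives $W\sim N(e^s\mu,vI)$.

By Cramér's decomposition theorem, $X$ and $Y$ are Gaussian, with covariances satisfying $\Sigma_1+\Sigma_2=vI$. By (4) and strict concavity of $g$, we have $v_j\le\operatorname{tr}\Sigma_j/d$, with equality only when $\Sigma_j$ is a multiple of $I$. Since $v_1+v_2=v$, equality holds for both $j$. ∎

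For $d\ge2$, the condition in the equality statement cannot be dropped. By (4), any two Gaussians with $\Sigma_1/\omega_1^2=\Sigma_2/\omega_2^2$ also give equality.

### 4.1. Identifying a Gaussian from two bandwidths

Let $h(X)$ denote differential entropy, with $h(X)=-\infty$ if $X$ has no density.

**Theorem 2.** *Let $p$ be any probability measure on $\mathbb R^d$, and let $0<\omega_1<\omega$.*

*(a) We have $V_{\omega_1}(p)\le V_\omega(p)$. The two values are equal and finite if and only if $p$ is a spherical Gaussian.*

*(b) If $p$ has the same eigenvalues as $N(0,\sigma^2I)$ at both bandwidths, or merely the same two spectral entropies, then $p=N(\mu,\sigma^2I)$ for some $\mu$.*

*(c) If $X\sim p$ has a finite second moment, then*

$$\lim_{\omega\to0}V_\omega(X)=\frac{e^{2h(X)/d}}{2\pi e},\qquad\lim_{\omega\to\infty}V_\omega(X)=\frac1d\operatorname{tr}\operatorname{Cov}(X).$$

*Proof.* For (a), apply Theorem 1 with $Y=0$. Its equality statement applies unless $V_{\omega_1}(p)=0$, in which case $p$ is a point mass. Part (b) follows from (a).

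For (c), center $X$ and put $M=E\|X\|^2$. We may assume $M>0$.

*Large bandwidth.* Taking $v=V_\omega(X)$ in (12) gives $V_\omega(X)\le M/d$. For the lower bound, dominated convergence gives

$$\operatorname{tr}\rho^2=Ee^{-\|X-X'\|^2/\omega^2}=1-(2M+o(1))\,\omega^{-2}.$$

Since $\lambda_0^2\le\operatorname{tr}\rho^2\le\lambda_0$, the number $\delta=1-\lambda_0$ tends to zero and is at least $(M+o(1))\omega^{-2}$. The remaining eigenvalues sum to $\delta$, so

$$S_\omega(X)\ge\delta\log(1/\delta)\ge(M+o(1))\,\omega^{-2}\log\omega^2.$$

As $g(\tau)\sim\tau\log(1/\tau)$ for $\tau\to0$, it follows that $V_\omega(X)$ eventually exceeds each $v<M/d$.

*Small bandwidth.* Fix $v>0$. For $s>0$, let $p_s$ be the density of $X_s$, and put $f_s(x)=x+v\nabla\log p_s(x)$, which lies in $L^2(p_s)$. Integration by parts gives $\ell_i(Z)=E[f_{s,i}(X_s)\zeta(X_s)]$. Since $Q_\theta(Z)\ge E\zeta(X_s)^2$,

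$$I_\theta(X_s;v,\omega)\le E\|f_s(X_s)\|^2.\tag{15}$$

For the reverse bound, identify $\mathcal H_\omega$ with $L^2(\mathbb R^d)$ by sending $k_x$ to the square root of the density of $N(x,\omega^2I/4)$. This preserves inner products, and these functions have dense span. Let $Z$ be multiplication by a bounded continuous function $\chi$. Then $2\ell_i(Z)-Q_\theta(Z)$ does not depend on $\theta$, and it tends to $E[(2f_{s,i}\chi-\chi^2)(X_s)]$ as $\omega\to0$. Such $\chi$ are dense in $L^2(p_s)$. So the left side of (15) converges to the right side, uniformly in $\theta$.

By Fatou's lemma and (15), the double integral in (12) converges to

$$\int_0^\infty E\|f_s(X_s)\|^2ds=v\,\mathrm{KL}\big(p\,\|\,N(0,vI)\big)\in[0,\infty].$$

This equality is the classical integrated de Bruijn identity [2, 3]. The right side of (12) thus tends to $2v\big(h(X)-\frac d2\log(2\pi ev)\big)$. The left side has the sign of $V_\omega(X)-v$. Since $v>0$ is arbitrary, the first limit follows. ∎

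By part (c), letting both bandwidths tend to zero in Theorem 1 recovers the Shannon–Stam inequality.

Part (a) also shows that, for $d\ge2$, the bandwidth $\sqrt{\omega_1^2+\omega_2^2}$ in Theorem 1 is the smallest possible. Non-spherical Gaussians with $\Sigma_1/\omega_1^2=\Sigma_2/\omega_2^2$ give equality at that bandwidth, and so they violate the inequality at every smaller one.

## 5. A Single Bandwidth, and Estimation from Data

**One spectrum is not enough.** The following construction uses a fixed point argument of the kind known from multiplicative inverse eigenvalue problems [10].

**Theorem 3.** *For every $d\ge1$ and $\sigma,\omega>0$, there is a probability measure $p$ supported on a lattice such that $\mathcal G_p^\omega$ and $\mathcal G^\omega_{N(0,\sigma^2I)}$ have the same eigenvalues, with multiplicities.*

*Proof.* By taking products, it suffices to treat $d=1$. Let $\lambda_j=(1-r)r^j$ be the target eigenvalues, and choose $\delta>0$ with $e^{2\delta}<1/r$. For large $L$, the off-diagonal row sums of the matrix $C=(K_\omega(iL,jL))_{i,j\ge0}$ are uniformly small. Fix $L$ so that $e^{-\delta}\mathrm{Id}\preceq C\preceq e^\delta\mathrm{Id}$ on $\ell^2$.

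For $t\in[-\delta,\delta]^{\mathbb N}$, the weights $p_j=\lambda_je^{t_j}$ are decreasing. Let $P=\operatorname{diag}(p_j)$. The operator of the measure $\sum_jp_j\delta_{jL}$ is unitarily equivalent to $P^{1/2}CP^{1/2}$. By the min-max principle, its eigenvalues satisfy $e^{-\delta}p_j\le\Lambda_j(t)\le e^\delta p_j$.

Since $\lambda_j\to0$, the matrix $P^{1/2}$ is norm continuous in $t$ for the product topology. Hence

$$t\longmapsto\big(\log(p_j/\Lambda_j(t))\big)_{j\ge0}$$

maps the compact convex set $[-\delta,\delta]^{\mathbb N}$ continuously into itself. The Schauder–Tychonoff theorem gives a fixed point, at which $\Lambda_j=\lambda_j$ for all $j$. Taking traces shows that $\sum_jp_j=1$. ∎

**Estimation.** The kernel matrix of a sample represents the operator of its empirical measure, so our results apply to it exactly.

**Algorithm 1.** Two-color spectroscopy.

**Input:** Data $x_1,\ldots,x_n\in\mathbb R^d$ and bandwidths $\omega_1<\omega$.

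- **Step 1.** At each bandwidth, compute the eigenvalues of the matrix $\big(K(x_i,x_j)/n\big)_{ij}$ and their entropy $\hat S$.
- **Step 2.** Convert the two entropies into variances $\hat V_{\omega_1}$ and $\hat V_\omega$ using (4).
- **Step 3.** Return $T_n=\hat V_\omega-\hat V_{\omega_1}$.

**Corollary 1.** *For every data set, $T_n\ge0$. For independent samples from a distribution $p$ with a finite second moment, $T_n$ converges almost surely to a constant. This constant is zero if and only if $p$ is a spherical Gaussian.*

*Proof.* Apply Theorem 2(a) to the empirical measure to get $T_n\ge0$. Almost surely, the empirical measures converge weakly to $p$ and have bounded second moments. By Lemma 2, $T_n\to V_\omega(p)-V_{\omega_1}(p)$. Now apply Theorem 2(a) to $p$. ∎

## 6. Conclusion

When the variance formula of [17] is fitted through the entropy of the spectrum, it defines a quantity that is monotone in the bandwidth and obeys a sharp entropy power inequality, for all distributions in all dimensions. As a consequence, exactly two bandwidths are needed to identify a nondegenerate spherical Gaussian by its eigenvalues.

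A Gaussian with a prescribed nonsingular covariance $\Sigma$ is characterized in the same way after replacing $X$ by $\Sigma^{-1/2}X$. We do not know whether two spectra of the Euclidean kernel identify a non-spherical Gaussian without this change of variables. Calibrating $T_n$ as a test of normality would require its null distribution, which we have not derived.

## References

[1] F. Bach, *Information theory with kernel methods*, IEEE Trans. Inform. Theory, 69 (2023).

[2] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[3] A. Barron, *Entropy and the central limit theorem*, Ann. Probab., 14 (1986).

[4] F. Berezin, *Wick and anti-Wick operator symbols*, Math. USSR Sbornik, 15 (1971).

[5] G. Borg, *Eine Umkehrung der Sturm-Liouvilleschen Eigenwertaufgabe*, Acta Math., 78 (1946).

[6] M. Boutin, K. King, U. Walther, *The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples*, arXiv:2111.10834.

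[7] G. De Palma, D. Trevisan, V. Giovannetti, *Gaussian states minimize the output entropy of the one-mode quantum attenuator*, IEEE Trans. Inform. Theory, 63 (2017).

[8] D. Friedman, A. B. Dieng, *The Vendi score: a diversity evaluation metric for machine learning*, TMLR, 2023.

[9] S. Guha, B. Erkmen, J. Shapiro, *The entropy photon-number inequality and its consequences*, arXiv:0710.5666.

[10] K. Hadeler, *Multiplikative inverse Eigenwertprobleme*, Linear Algebra Appl., 2 (1969).

[11] R. König, G. Smith, *The entropy power inequality for quantum systems*, IEEE Trans. Inform. Theory, 60 (2014).

[12] A. Lesniewski, M. B. Ruskai, *Monotone Riemannian metrics and relative entropy on noncommutative probability spaces*, J. Math. Phys., 40 (1999).

[13] H. McKean, E. Trubowitz, *The spectral class of the quantum-mechanical harmonic oscillator*, Comm. Math. Phys., 82 (1982).

[14] J. O'Hara, *Distinguishing finite metric spaces via similarity spectra*, arXiv:2502.08980.

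[15] OpenAI, *The entropy photon-number inequality*, preprint, September 2026, github.com/openai/math.

[16] L. Sanchez Giraldo, M. Rao, J. Principe, *Measures of entropy from data using infinitely divisible kernels*, IEEE Trans. Inform. Theory, 61 (2015).

[17] T. Shi, M. Belkin, B. Yu, *Data spectroscopy: learning mixture models using eigenspaces of convolution operators*, ICML 2008.

[18] A. Stam, *Some inequalities satisfied by the quantities of information of Fisher and Shannon*, Information and Control, 2 (1959).

[19] I. Steinwart, D. Hush, C. Scovel, *An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels*, IEEE Trans. Inform. Theory, 52 (2006).

[20] A. Wehrl, *General properties of entropy*, Rev. Mod. Phys., 50 (1978).

[21] H. Zhu, C. Williams, R. Rohwer, M. Morciniec, *Gaussian regression and optimal finite dimensional linear models*, in Neural Networks and Machine Learning, C. Bishop, ed., 1998.
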